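# Treatment Allocation in Sequential Network Games: The Regret Attainable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner allocates at most $\kappa$ treatments among $N$ agents who play a sequential game on a network of degree $\Delta$. Kitagawa and Wang bound the regret of a greedy rule by $O(N^{1/2})$ plus a fraction of total welfare. We give a polynomial-time algorithm whose regret per unit of capacity is at most of order $1/\Delta+\sqrt{\kappa\log\log N/(\Delta\log N)}$, on every network that satisfies Dobrushin's condition and without sign restrictions on spillovers. On dense networks a deterministic version has regret $O(\kappa/\sqrt{\log N})$. Under a hypothesis on the complexity of satisfiability, these rates are optimal up to a factor $(\log N)^{o(1)}$ when the capacity is at least of the order of the degree and is neither very small nor close to $N$. For growing degrees, the greedy rule is asymptotically optimal when $\kappa\ll\Delta$, and the threshold for polynomial-time rules is $\kappa=\Delta(\log N)^{1\pm o(1)}$.

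## 1 Introduction

A planner who can treat only part of a network must weigh each candidate's own response against the responses that treatment sets off among the neighbors. Seeding information about microfinance (Banerjee et al., 2013) is a leading example. Kitagawa and Wang (2026), henceforth KW, study this problem for agents who revise binary choices in random order. Welfare $W(D)$ is the expected number of adopters in the stationary distribution induced by the allocation $D$.

There are two obstacles. Welfare is an expectation under a Gibbs distribution, and the allocation is a combinatorial object. KW replace $W$ by a mean field approximation $\tilde W$ and optimize it greedily. Their main result (Theorem 3.4) states that, under Dobrushin's condition and sign restrictions, the greedy allocation $D_G$ satisfies
$$W(D^*)-W(D_G)\le O(N^{1/2})+C_{greedy}\tilde W(\tilde D),\tag{1}$$
where $D^*$ maximizes $W$ and $\tilde D$ maximizes $\tilde W$. The second term can be of order $N$. Thus (1) leaves open whether any tractable rule is asymptotically optimal.

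This paper answers that question in terms of the capacity $\kappa$ and the degree $\Delta$.

First, we show that the mean field approximation costs $O(\kappa/\Delta)$. On dense networks this is $O(1)$, in place of $O(N^{1/2})$. Dependence on the degree is necessary: we give a network of bounded degree on which (1) fails.

Second, we replace the greedy term by $O(\kappa\sqrt{\kappa/(s\Delta)})$, in time $(2s)^{O(s)}N^{O(1)}$, for any integer $s\geq 1$. The exponent of $N$ does not depend on $s$, so $s$ can grow almost like $\log N$ in polynomial time. Regret is then $o(\kappa)$ whenever $\Delta\to\infty$ and $\kappa\le\Delta(\log N)^{1-\eta}$ for some $\eta>0$. This covers every dense network at every capacity. The greedy rule, in contrast, can lose $0.38\kappa$ already at $\kappa=\Delta+1$.

Third, we prove a conditional lower bound with the same exponents of $\kappa$, $\Delta$ and $\log N$. Like KW, we take the structural parameters as known.

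### 1.1 Literature Review

Our results connect to work on targeting in games, on mean field approximation, and on approximation algorithms.

KW obtain their greedy term from Bian et al. (2017), and Wang (2024) uses a greedy rule in games with multiple equilibria. Galeotti et al. (2020) and Parise and Ozdaglar (2023) study divisible interventions with linear best responses. Lynn and Lee (2016) optimize a divisible external field in a mean field Ising model. Chen and Mossel (2024) find nearly optimal sets of spins to pin in high-temperature Ising models when the degree and the budget are both constant. We borrow their idea of splitting a solution into weakly interacting clusters and exchanging clusters. Here the degree and the budget may both grow with $N$, so clusters cannot be enumerated.

Basak and Mukherjee (2017) and Jain et al. (2019) bound the mean field error in the free energy. Brennecke and von Soosten (2021), Bhattacharya and Sen (2024) and Lee et al. (2025) study mean field approximations to outcomes. We need the error in the *effect of treatment*, at a scale proportional to $\kappa$. Our proof uses a cavity recursion in the spirit of Weitz (2006).

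Our first algorithm adapts the exhaustive sampling of Arora et al. (1999), which Fotakis et al. (2016) extend to sparser polynomial programs. It also uses Maurey's sampling argument (see Barman, 2015) and the pipage rounding of Ageev and Sviridenko (2004). Our objective is defined by a nonlinear fixed point, and those results do not cover it. The lower bound uses the classical random embedding of $\ell_2$ in $\ell_1$ and signed two-fold covers of graphs (Bilu and Linial, 2006). Related embeddings appear in the hardness proofs of Briët et al. (2017) and Golowich (2026).

## 2 Model

### 2.1 Setup

Let $\mathcal N=\{1,\dots,N\}$. An allocation is a vector $D=(d_i)\in\{0,1\}^N$, which we identify with its set of treated units. Given the other agents' choices, agent $i$ gains $\alpha_i+\sum_j\beta_{ij}y_j$ from choosing $y_i=1$ over $y_i=0$, where
$$\alpha_i(D)=a_i+b_id_i+\theta_4(MD)_i,\qquad \beta_{ij}(D)=M_{ij}(\theta_5+\theta_6d_id_j).\tag{2}$$
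We write $B=(\beta_{ij})$.

**Assumption 1 (Network).** $M$ is symmetric with zero diagonal, its row sums are at most one, and $0\le M_{ij}\le1/\Delta$ for a number $\Delta\in[1,N]$.

This is the specification of KW after a normalization. In their notation $a_i=\theta_0+X_i'\theta_2$ and $b_i=\theta_1+X_i'\theta_3$. The matrix $M$ is $(A_Nm_{ij}G_{ij})$ divided by its largest row sum, which is absorbed into $\theta_4,\theta_5,\theta_6$. For an unweighted network one can take $\Delta$ to be the maximum degree. We call the network *dense* if $\Delta\ge\omega N$ for a fixed $\omega>0$.

**Assumption 2 (Limited Interactions).** For fixed $\rho\in(0,1)$ and $\bar\theta>0$, we have $|\theta_5|+|\theta_6|\le4\rho$, $|\theta_4|\le\bar\theta$ and $\max_i|b_i|\le\bar\theta$.

The first inequality is Dobrushin's condition, as in KW. We do not impose their positivity assumption. Assumptions 1 and 2 hold throughout, and $C$ denotes constants that depend only on $\rho$ and $\bar\theta$.

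### 2.2 Stationary Distribution

Agents are drawn at random to revise their choices subject to logit shocks. The stationary distribution (Nakajima, 2007; Mele, 2017) is
$$P(y)\propto\exp\left(\alpha'y+\tfrac12y'By\right),\qquad y\in\{0,1\}^N.$$
We denote its mean by $\mu$.

## 3 Treatment Allocation

The planner maximizes $W(D)=\mathbf 1'\mu$ subject to $|D|\le\kappa$, for an integer $1\le\kappa\le N$. Let $D^*$ be a maximizer. The regret of $D$ is $W(D^*)-W(D)$. All proofs are in the Appendix.

### 3.1 Welfare Approximation

Let $\Lambda$ be the logistic function. The mean field approximation $\tilde\mu$ is the unique fixed point of the contraction $x\mapsto\Lambda(\alpha+Bx)$. Put $\tilde W=\mathbf 1'\tilde\mu$, let $\tilde D$ be a feasible maximizer of $\tilde W$, and write $f(D)=\tilde W(D)-\tilde W(0)$.

**Theorem 3.1 (Approximation Error Bound).** *For every allocation $D$,*
$$|W(D)-\tilde W(D)|\le CN/\Delta,\qquad |W(D)-W(0)-f(D)|\le C|D|/\Delta .$$

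Consequently, every feasible $D$ satisfies
$$W(D^*)-W(D)\le C\kappa/\Delta+\tilde W(\tilde D)-\tilde W(D).\tag{3}$$

To measure how treatments interact, define
$$H=(1-\rho)(I-\rho M)^{-1},\qquad \Gamma_{ij}=(H^4)_{ij}\ \ (i\ne j),\qquad\Gamma_{ii}=0,$$
and let $\Gamma(S,T)=\sum_{i\in S,j\in T}\Gamma_{ij}$. Since $H^4$ is a convex combination of $I,M,M^2,\dots$, the matrix $\Gamma$ is symmetric, has row sums at most one, and has entries in $[0,1/\Delta]$.

**Lemma 3.1 (Near Additivity).** *For all $S,T\subseteq\mathcal N$,*
$$|f(S)-f(T)|\le C|S\triangle T|,\qquad|f(S\cup T)-f(S)-f(T)|\le C\big(|S\cap T|+\Gamma(S,T)\big).$$

### 3.2 Implementation

Our first algorithm guesses the spillovers generated by an optimal allocation. It then looks for an allocation that does well under the guess and nearly reproduces it.

Let $\mu^\circ$ be $\tilde\mu$ at $D=0$, and let $\chi^\circ$ be the gradient of $\tilde W$ with respect to $\alpha$ there; a formula is given in (A.2). Put $h=a+\theta_5M\mu^\circ$, and let $\odot$ denote the entrywise product. For a guess $(u,v)\in\mathbb R^N\times\mathbb R^N$ and $x\in[0,1]^N$, define
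$$p^0=\Lambda(h+u),\qquad p^1=\Lambda(h+u+b+v),\qquad p(x)=p^0+x\odot(p^1-p^0),$$
$$R^1(x)=M\big(\theta_4x+\theta_5(p(x)-\mu^\circ)\big)-u,\qquad R^2(x)=\theta_6M(x\odot p^1)-v,$$
$$\Pi(x)=\mathbf 1'p(x)+(\chi^\circ)'R^1(x).$$
The residual $R=(R^1,R^2)$ measures the error in the guess, and $\Pi$ is predicted welfare with a first-order correction. Both are affine in $x$. Set $L=(2\bar\theta+4)/(\rho(1-\rho)^2)$. Norms without a subscript are Euclidean.

**ALGORITHM 1.** The inputs are a set $U$ of eligible units, a capacity $k\ge1$ and an integer $s\ge1$.

*Step 1.* Replace $k$ by $\min\{k,|U|\}$. If $k\le s$, maximize $f$ by enumeration and stop. Otherwise set $q=s/k$, $\epsilon=\sqrt{k/(s\Delta)}$ and $w=H^2\mathbf 1_U$, and take a prime $N'\in[N,2N]$.

*Step 2.* For each $(e,e')\in\{0,\dots,N'-1\}^2$ form the *pool* $\{i:(ei+e')\bmod N'<qw_iN'\}$. Keep the pools with at most $8q|U|$ units. Let $\mathcal U$ consist of the vectors $(L/q)M\zeta$, where $\zeta\in\{-1,0,1\}^N$ has at most $4s$ nonzero entries, all in one retained pool.

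*Step 3.* For each $(u,v)\in\mathcal U^2$, maximize the concave quadratic $F(x)=\Pi(x)-\|R(x)\|^2/\epsilon$ over the $x\in[0,1]^N$ that vanish outside $U$ and satisfy $\mathbf 1'x\le k$.

*Step 4.* Round each maximizer using $\bar F(x)=F(x)+4L^2\|x\|^2/(\epsilon\Delta)$. While two coordinates are fractional, consider the feasible segment on which only these two vary and their sum is fixed, and move to an endpoint with the larger $\bar F$. If one fractional coordinate remains, set it to 0 or 1, whichever gives the larger $\bar F$.

*Step 5.* Return the rounded allocation with the largest $f$.

**Proposition 3.1 (Optimization on a Given Set).** *Algorithm 1 runs in time $(2+|U|/k)^{O(s)}N^{O(1)}$. It returns $D\subseteq U$ with $|D|\le k$ and*
$$f(D)\ge\max_{S\subseteq U,\,|S|\le k}f(S)-Ck\sqrt{k/(s\Delta)}.$$

With $U=\mathcal N$ and a small capacity, this costs $N^{O(s)}$. Our second algorithm avoids that cost by finding sets of size $O(s^3\kappa)$, one of which contains a nearly optimal allocation.

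Let $\mathcal L_j=\{i:\Gamma_{ij}\ge1/(4s\kappa)\}$, so that $|\mathcal L_j|\le4s\kappa$. A *run* from $U$ repeats the following $4s$ times: draw $j$ uniformly from the current set and add $\mathcal L_j$ to the set. Let $\mathrm{Grow}(U)$ be the collection of all sets met, including $U$, in $3N(208s^5)^{4s}$ independent runs. Put $\mathrm{Grow}(\emptyset)=\{\emptyset\}$.

Recall that the greedy rule $D_G$ repeatedly treats the unit with the largest marginal gain in $\tilde W$, until the capacity binds or no gain is positive.

**ALGORITHM 2.** The input is an integer $s\ge1$.

*Step 1.* Compute $D_G$. If $\kappa/\Delta\notin[1/s,s]$, return it.

*Step 2.* For each $j\in\mathcal N$ compute $\mathrm{Grow}(\{j\}\cup\mathcal L_j)$. Call the resulting sets *patches*.

*Step 3.* Let $\mathcal K=\{1\}\cup\{\lceil t\kappa/(4s^2)\rceil:t=1,\dots,4s^2\}$. For each $k\in\mathcal K$, choose disjoint sets $T_{k,r}$, for $r=1,\dots,\lceil s\kappa/k\rceil$, in turn. Call a unit unused if it lies in no $T_{k,r'}$ with $r'<r$.

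- If $k=1$, let $T_{k,r}$ maximize $f$ among the unused singletons and the empty set.
- If $k>1$, run Algorithm 1 with capacity $k$ on the unused part of every patch, and let $T_{k,r}$ be the output with the largest $f$.

Let the *core* be the union of all the sets $T_{k,r}$.

*Step 4.* Run Algorithm 1 with capacity $\kappa$ on every set in $\mathrm{Grow}(\text{core})$. Among these outputs and $D_G$, return the allocation $\hat D$ with the largest $f$.

We describe both algorithms in exact arithmetic. The fixed points and concave programs can be computed to any inverse polynomial accuracy in polynomial time. The resulting loss can be kept below $1/N\le\kappa/\Delta$, which does not affect our regret bounds.

### 3.3 Theoretical Analysis

We begin with a new guarantee for the greedy rule itself.

**Theorem 3.2 (Performance of the Greedy Rule).** *We have $\tilde W(\tilde D)-\tilde W(D_G)\le C\kappa\min\{1,\kappa/\Delta\}$. The regret of $D_G$ satisfies a bound of the same form.*

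The next theorem is our main result.

**Theorem 3.3 (Regret Bound).** *Algorithm 2 runs in time $(2s)^{O(s)}N^{O(1)}$. With probability at least $1-2^{-N}$,*
$$W(D^*)-W(\hat D)\le\frac{C\kappa}{\Delta}+\min\left\{C\kappa\sqrt{\frac{\kappa}{s\Delta}},\ \tilde W(\tilde D)-\tilde W(D_G)\right\}.\tag{4}$$
*In particular, for $N\ge3$:*

*(i) With $s=\lceil\log N/\log\log N\rceil$ the time is polynomial, and with the same probability*
$$W(D^*)-W(\hat D)\le\frac{C\kappa}\Delta+C\kappa\min\left\{1,\sqrt{\frac{\kappa\log\log N}{\Delta\log N}}\right\}.$$

*(ii) If $\Delta\ge\omega N$, a deterministic polynomial-time algorithm has regret at most $C\kappa/(\omega\sqrt{\log N})$, for every $\kappa$.*

KW obtain the second term of (1) as a bound on $\tilde W(\tilde D)-\tilde W(D_G)$. The minimum in (4) is therefore never larger than that term.

**Remark 3.1.** Suppose that the $a_i$ are bounded, the $b_i$ are bounded below by a positive constant, and $\theta_4,\theta_5,\theta_6\ge0$. Treatment then weakly raises every $\alpha_i$ and $\beta_{ij}$. The FKG inequality gives $\partial W/\partial\beta_{ij}\ge0$ and $\partial W/\partial\alpha_i\ge\operatorname{Var}(Y_i)$, and these variances are bounded away from zero. Hence $W(D^*)-W(0)$ is at least of order $\kappa$. Regret $o(\kappa)$ then means that the rule captures a fraction $1-o(1)$ of the largest possible *gain* from treatment.

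A lower bound requires a complexity assumption. The exponential time hypothesis was refuted in 2026; see Brunner et al. (2026). We use a randomized form of the weaker hypothesis that they propose in its place.

**Hypothesis SH.** There is no $\eta>0$ for which a bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{m^{1-\eta}})$.

**Theorem 3.4 (Lower Bound).** *Assume SH, and fix $\omega\in(0,1/2]$. There are $c,\Delta_0>0$, depending only on $\omega$ and $\bar\theta$, with the following property. Let $\eta>0$, and let $\kappa$ and $\Delta$ be integer functions of $N$, computable in time polynomial in $N$, such that for large $N$*
$$\Delta_0\le\Delta\le N,\qquad\max\{\omega\Delta,\ \Delta_0(\log N)^{1+\eta}\}\le\kappa\le(1-\omega)N.$$
*Then no randomized polynomial-time algorithm has regret at most*
$$c\,\kappa\min\left\{1,\sqrt{\frac{\kappa}{\Delta(\log N)^{1+\eta}}}\right\}$$
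*with probability at least $2/3$ on all sufficiently large games with these parameters. This holds even for unweighted networks with $b_i\ge0$, $\theta_4>0$ and $\theta_5=\theta_6=0$.*

In this range the term $\kappa/\Delta$ in Theorem 3.3(i) is dominated by the other term. The best worst-case regret in polynomial time is thus
$$\kappa\min\Big\{1,\sqrt{\kappa/(\Delta\log N)}\Big\}$$
up to a factor $(\log N)^{o(1)}$. For dense networks with $\kappa=\lceil0.3N\rceil$, it is $N(\log N)^{-1/2+o(1)}$.

## 4 Examples

Both examples satisfy the assumptions of KW.

**Example 1 (The greedy rule fails when $\kappa\approx\Delta$).** Let $\Delta\ge20$ and $\kappa=\Delta+1$. Take a clique of $\kappa$ units with weights $1/\Delta$, together with $\kappa$ isolated units. Set $a_i=-4$, $\theta_4=4$ and $\theta_5=\theta_6=0$. Let $b_i=0$ in the clique and $b_i=2$ outside it.

Treating a first member of the clique gains at most $4\Lambda'(-3.8)<0.09$. Treating an isolated unit gains $\Lambda(-2)-\Lambda(-4)>0.1$. The greedy rule therefore treats the isolated units. Treating the whole clique does better by $(\Lambda(0)-\Lambda(-2))\kappa>0.38\kappa=0.19N$.

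**Example 2 (The term $\kappa/\Delta$ is needed).** Take $\kappa$ disjoint stars, each with $\Delta$ leaves and weights $1/\Delta$. Set $\theta_5=2$ and $\theta_4=\theta_6=0$. Let $(a_i,b_i)=(-1,1)$ at the centers and $(a_i,b_i)=(-1/\Delta,0)$ at the leaves. Without treatment, all true and approximate means equal $1/2$.

Put $t=\tanh(1/2)$ and $\phi=1+\Delta\tanh(1/(2\Delta))$. Treating a center has true gain $g=t\phi/2$. Its mean field gain is $\tilde g=(x+\Delta y)/2$, where $x,y\in(0,1)$ solve
$$x=\tanh\big((1+y)/2\big),\qquad y=\tanh\big(x/(2\Delta)\big).$$
Since $x\ge t$, we have $y\ge\tanh(t/(2\Delta))$, and so $x\ge t+c/\Delta$ for an absolute $c>0$. Concavity of $\tanh$ gives $\tilde g\ge x\phi/2\ge g+c/(2\Delta)$.

Add $\kappa$ isolated units with $a_i=-2$, and choose $b_i\in[0,4]$ so that each has gain $(g+\tilde g)/2$. This is possible because $\tilde g\le3/4$. The greedy rule treats the centers and maximizes $\tilde W$ exactly. Its regret is nevertheless at least $c\kappa/(4\Delta)$, so (3) is sharp at every degree.

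Here $f$ is additive, so the constant $C_{greedy}$ defined in KW's proof is zero. For fixed $\Delta$ the regret is of order $N$, which contradicts (1). The difficulty lies in their Lemma 3.2, which bounds the Hamming Wasserstein distance by a dimension-free multiple of $\sqrt{\mathbb{KL}}$. For a point mass and $N$ fair coins, the distance is $N/2$ and the divergence is $N\log2$. We do not use that lemma.

## 5 Conclusion

The ratio of capacity to degree governs how well treatment can be allocated. For growing degrees, greedy allocation suffices when this ratio vanishes. Polynomial time suffices until the ratio is about $\log N$ and, under SH, no further.

Several questions remain. Our running times have large exponents, and we make no claim about practical performance. The upper and lower bounds differ by a factor $(\log N)^{o(1)}$, and we give no computational lower bound for $\kappa\ll\Delta$. We also retain Dobrushin's condition.

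## Appendix A. Main Results

Absolute values and inequalities between arrays are entrywise, and $e_j$ is the $j$th coordinate vector. Call $(\alpha,B)$ *admissible* if $B$ is symmetric and $|B|\le4\rho M$. This convex set contains the parameters (2) for every $D\in[0,1]^N$. We regard $\mu,\tilde\mu,W,\tilde W$ as smooth functions on it.

Summing a geometric series shows that, for $p\in\{1,2,\infty\}$,
$$|x|\le\rho M|x|+|y|\quad\Longrightarrow\quad|x|\le\frac{H|y|}{1-\rho},\qquad\|x\|_p\le\frac{\|y\|_p}{1-\rho}.\tag{A.1}$$
We also have $I\le H/(1-\rho)$ and $I+M\le H/(\rho(1-\rho))$.

Let $\tilde V=\operatorname{diag}(\tilde\mu_i(1-\tilde\mu_i))$. Differentiating the fixed point gives $d\tilde\mu=(\tilde V^{-1}-B)^{-1}(d\alpha+dB\,\tilde\mu)$. This inverse is symmetric, so
$$d\tilde W=\chi'(d\alpha+dB\,\tilde\mu),\qquad\chi:=(\tilde V^{-1}-B)^{-1}\mathbf 1=\tilde V(\mathbf 1+B\chi).\tag{A.2}$$
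By (A.1), $\|\chi\|_\infty\le C$. With $B^\circ=\theta_5M$, the bound $|\Lambda'|\le1/4$ and (A.1) give
$$|\tilde\mu(\alpha,B)-\mu^\circ|\le\frac{H\,|\alpha-a+(B-B^\circ)\mu^\circ|}{4(1-\rho)}.\tag{A.3}$$

### A.1 Proof of Theorem 3.1

For $t\in[0,1]$, consider the Gibbs distribution on $\mathcal N\setminus\{i\}$ with fields $\alpha_j+t\beta_{ij}$ and the remaining couplings. Let $\mu^{i,t}$ be its mean and $Z(t)$ its partition function. We have $\mu_i/(1-\mu_i)=e^{\alpha_i}Z(1)/Z(0)$. Integrating $(\log Z)'$ yields
$$\mu_i=\Lambda\Big(\alpha_i+\int_0^1\sum_{j\ne i}\beta_{ij}\mu_j^{i,t}\,dt\Big).\tag{A.4}$$

We claim that derivatives in $\alpha$ along directions with $\|u\|_\infty,\|v\|_\infty\le1$ satisfy
$$|\partial_u\mu_i|\le\frac1{4(1-\rho)},\qquad|\partial_u\partial_v\mu_i|\le\frac1{(1-\rho)^3}.\tag{A.5}$$
We use induction on the number of units, the case of one unit being immediate. By the inductive hypothesis, the argument of $\Lambda$ in (A.4) has first derivatives bounded by $1+\rho/(1-\rho)=1/(1-\rho)$. Its second derivatives are bounded by $4\rho/(1-\rho)^3$. The chain rule, with $|\Lambda'|\le1/4$ and $|\Lambda''|\le1$, gives (A.5).

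Let a dot denote $\partial_{\mathbf 1}$, and put $\delta_j^{i,t}=\mu_j^{i,t}-\mu_j^{i,0}$. Since $|\beta_{ij}|\le4/\Delta$, (A.5) gives $|\delta_j^{i,t}|,|\dot\delta_j^{i,t}|\le C/\Delta$. Conditioning on $Y_i$ shows that, for $j\ne i$,
$$\mu_j=\mu_j^{i,0}+\mu_i\delta_j^{i,1},\qquad c_{ij}:=\operatorname{Cov}(Y_i,Y_j)=\mu_i(1-\mu_i)\delta_j^{i,1}.$$
Thus $|\dot c_{ij}|\le C/\Delta$. Moreover, (A.4) becomes $\mu=\Lambda(\alpha+B\mu+r)$, where
$$r_i=\sum_{j\ne i}\beta_{ij}\Big(\int_0^1\delta_j^{i,t}dt-\mu_i\delta_j^{i,1}\Big),\qquad\|r\|_\infty,\ \|\dot r\|_\infty\le C/\Delta.$$
By (A.1), $\|\mu-\tilde\mu\|_\infty\le C/\Delta$. This proves the first assertion.

With $V=\operatorname{diag}(\mu_i(1-\mu_i))$ we have $\dot\mu=V(\mathbf 1+B\dot\mu+\dot r)$. Therefore
$$\dot\mu-\chi=VB(\dot\mu-\chi)+V\dot r+(V-\tilde V)(\mathbf 1+B\chi),$$
and (A.1) gives $\|\dot\mu-\chi\|_\infty\le C/\Delta$.

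Treat $\beta_{ij}=\beta_{ji}$ as one parameter. Then
$$\frac{\partial W}{\partial\alpha_i}=\operatorname{Cov}(Y_i,\mathbf 1'Y)=\dot\mu_i,\qquad\frac{\partial W}{\partial\beta_{ij}}=\operatorname{Cov}(Y_iY_j,\mathbf 1'Y)=\dot\mu_i\mu_j+\mu_i\dot\mu_j+\dot c_{ij}.$$
By (A.2), the corresponding derivatives of $\tilde W$ are $\chi_i$ and $\chi_i\tilde\mu_j+\tilde\mu_i\chi_j$. Every partial derivative of $W-\tilde W$ is therefore bounded by $C/\Delta$. The segment from $(\alpha(0),B(0))$ to $(\alpha(D),B(D))$ has $\ell_1$ length at most $(2\bar\theta+2)|D|$. Integrating along it proves the second assertion. ∎

### A.2 Proof of Lemma 3.1

Let $D$ range over $[0,1]^N$, and write $\partial_j=\partial/\partial d_j$. By (A.2),
$$\partial_i\tilde W=b_i\chi_i+\theta_4(M\chi)_i+\theta_6\big[\chi_i(M(D\odot\tilde\mu))_i+\tilde\mu_i(M(D\odot\chi))_i\big].\tag{A.6}$$
This is bounded by $C$, which gives the first inequality.

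We have $|\partial_j\alpha|\le CHe_j$ and $|\partial_jB|\mathbf 1\le4(I+M)e_j\le CHe_j$. Hence $|\partial_j\tilde\mu|\le CH^2e_j$ by (A.1). Next,
$$\partial_j\chi=\tilde VB\,\partial_j\chi+(\partial_j\tilde V)(\mathbf 1+B\chi)+\tilde V(\partial_jB)\chi,$$
so $|\partial_j\chi|\le CH^3e_j$. Differentiating (A.6) now gives, for $i\ne j$,
$$|\partial_j\partial_i\tilde W|\le C\big((I+M)H^3\big)_{ij}\le C\Gamma_{ij}.$$
For disjoint $S$ and $T$, integrate the mixed derivative of $\tilde W(t\mathbf 1_S+t'\mathbf 1_T)$ over $(t,t')\in[0,1]^2$. In general, replace $T$ by $T\setminus S$ and use the first inequality. ∎

### A.3 Proof of Proposition 3.1

Enumeration in Step 1 is exact and, for nonempty $U$, examines at most $(e|U|/k)^k$ sets. Assume now that $s<k\le|U|$. Then $|\mathcal U|\le4N^2(4e|U|/k)^{4s}$, which gives the running time. By Lemma 3.1 every feasible output has error at most $Ck$. We may therefore assume that $\epsilon$ is below a small constant.

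**Every guess gives a lower bound on welfare.** Fix $(u,v)$ and a binary $D$ with $|D|\le k$. Put $r=R^1(D)+D\odot R^2(D)$. Substituting the definitions shows that
$$p(D)=\Lambda\big(\alpha(D)-r+B(D)p(D)\big).$$
Let $\tilde\mu_t,\tilde V_t,\chi_t$ be evaluated at $(\alpha(D)-tr,B)$, where $B=B(D)$. Then $\tilde\mu_1=p(D)$, and (A.2) gives $\tilde W(D)-\mathbf 1'p(D)=\int_0^1\chi_t'r\,dt$. Hence
$$\tilde W(D)-\Pi(D)=\int_0^1(\chi_t-\chi^\circ)'r\,dt+(\chi^\circ)'(D\odot R^2(D)).$$

For any $x$ we have $|(B-B^\circ)x|\le4\|x\|_\infty MD$, and $\|MD\|\le\sqrt k$. So (A.3) gives $\|\tilde\mu_t-\mu^\circ\|\le C(\sqrt k+\|r\|)$. Writing $V^\circ$ for $\tilde V$ at $D=0$, we have
$$\chi_t-\chi^\circ=\tilde V_tB(\chi_t-\chi^\circ)+\tilde V_t(B-B^\circ)\chi^\circ+(\tilde V_t-V^\circ)(\mathbf 1+B^\circ\chi^\circ).$$
By (A.1), $\|\chi_t-\chi^\circ\|\le C(\sqrt k+\|r\|)$. For small $\epsilon$ we conclude that
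$$|\tilde W(D)-\Pi(D)|\le C\big(\sqrt k\,\|R(D)\|+\|R(D)\|^2\big)\le C\epsilon k+\|R(D)\|^2/\epsilon.\tag{A.7}$$
In particular, $\tilde W(D)\ge F(D)-C\epsilon k$.

**Some guess is accurate.** Let $D^\dagger$ maximize $f$ among subsets of $U$ of size at most $k$, and let $\mu^\dagger$ be its mean field solution. Put
$$z^1=\theta_4D^\dagger+\theta_5(\mu^\dagger-\mu^\circ),\qquad z^2=\theta_6D^\dagger\odot\mu^\dagger.$$
By (A.3) and the choice of $L$, each $z\in\{z^1,z^2\}$ satisfies $|z|\le LH^2D^\dagger$. Thus $|z|\le Lw$ and $\|z\|_1\le Lk$.

Draw $(e,e')$ uniformly. Memberships in the pool are pairwise independent, with probabilities $q_i\in[qw_i,qw_i+1/N']$. For each $i$ in the pool, independently set $\zeta_i=\operatorname{sign}(z_i)$ with probability $q|z_i|/(Lq_i)$. Set all other entries to zero.

Then $(L/q)\mathbb E\zeta=z$. The pool has expected size at most $q|U|+1\le2q|U|$, and the support of $\zeta$ has expected size at most $s$. Since $\|Me_i\|^2\le1/\Delta$,
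$$\mathbb E\|(L/q)M\zeta-Mz\|^2\le\sum_i\frac{L|z_i|}{q\Delta}\le L^2\epsilon^2k.$$
By Markov's inequality, with positive probability none of these three quantities exceeds four times its bound. So there are $u,v\in\mathcal U$ within $2L\epsilon\sqrt k$ of $Mz^1$ and $Mz^2$, respectively.

At the exact guess $(Mz^1,Mz^2)$ we have $p(D^\dagger)=\mu^\dagger$ and $R(D^\dagger)=0$. The residual is $C$-Lipschitz in the guess. At $(u,v)$ it therefore satisfies $\|R(D^\dagger)\|^2\le C\epsilon^2k$, and (A.7) gives $F(D^\dagger)\ge\tilde W(D^\dagger)-C\epsilon k$.

**Rounding loses little.** Each column of the linear part of $R$ has squared norm at most $2L^2/\Delta$. Hence $\bar F$ is convex along the directions $e_i-e_j$ and $e_i$, and Step 4 never decreases it. Each move makes another coordinate binary. The last move is feasible because $k$ is an integer.

For the accurate guess, the rounded allocation $D$ thus satisfies
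$$F(D)\ge F(D^\dagger)-\frac{4L^2k}{\epsilon\Delta}\ge F(D^\dagger)-4L^2\epsilon k,$$
since $\epsilon^2\Delta=k/s\ge1$. The three parts together give $\tilde W(D)\ge\tilde W(D^\dagger)-C\epsilon k$. ∎

### A.4 Proof of Theorem 3.2

The bound $C\kappa$ follows from Lemma 3.1. Order the values $f(\{i\})$ as $f_1\ge f_2\ge\cdots$. By the same lemma, the marginal gain of $i$ at a set of size at most $\kappa$ is within $\delta=C\kappa/\Delta$ of $f(\{i\})$. Hence $f(\tilde D)\le\sum_{t\le\kappa}(f_t^++\delta)$, where $f_t^+=\max\{f_t,0\}$.

In round $t$ one of the top $t$ units is available, so the greedy gain is at least $f_t^+-\delta$. If the rule has stopped, then $f_t\le\delta$, and this remains true with gain zero. Summing gives $f(\tilde D)-f(D_G)\le2\kappa\delta$. The regret bound follows from (3). ∎

### A.5 Proof of Theorem 3.3

Put $\epsilon=\sqrt{\kappa/(s\Delta)}$. Since $f(\hat D)\ge f(D_G)$, (3) reduces (4) to showing that $f(\hat D)\ge f(\tilde D)-C\epsilon\kappa$.

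If $\kappa/\Delta\notin[1/s,s]$, then $\min\{1,\kappa/\Delta\}\le\epsilon$, and Theorem 3.2 applies. Otherwise
$$\epsilon\ge1/s,\qquad\epsilon\Delta\ge\kappa/s.\tag{A.8}$$

The core has at most $(4s^2+1)\,2s\kappa\le10s^3\kappa$ units, and a run adds at most $16s^2\kappa$. All sets met therefore have at most $26s^3\kappa$ units. Algorithm 1 is called $(2s)^{O(s)}N^{O(1)}$ times, always with capacity at least $\kappa/(4s^2)$. Proposition 3.1 gives the running time.

**Growth isolates a set.** Let $|S|\le\kappa$. Say that $U$ *isolates* $S$ if
$$\Gamma(S\cap U,S\setminus U)\le\epsilon\max\{|S\cap U|,\ \kappa/(4s)\}.$$
Suppose that the current set $U$ of a run does not isolate $S$. Call $j\in S\cap U$ *good* if $\Gamma(\{j\},S\setminus U)>\epsilon/2$. The other units contribute at most $\epsilon|S\cap U|/2$ to the left side, and each good unit contributes at most one. So there are more than $\epsilon\kappa/(8s)\ge\kappa/(8s^2)$ good units. The run draws one with probability at least $1/(208s^5)$.

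Units outside $\mathcal L_j$ contribute at most $1/(4s)\le\epsilon/4$ to $\Gamma(\{j\},S\setminus U)$. Entries of $\Gamma$ are at most $1/\Delta$. A good draw therefore adds more than $\epsilon\Delta/4\ge\kappa/(4s)$ new members of $S$, which cannot happen $4s$ times. Consequently a run meets an isolating set with probability at least $(208s^5)^{-4s}$. A call to Grow fails to do so with probability at most $e^{-3N}$.

By a union bound, both of the following hold with probability at least $1-(2^N+1)e^{-3N}\ge1-2^{-N}$:

1. Every nonempty $S$ with $|S|\le\kappa$ is isolated by a patch grown from its least element.
2. Some $U^*\in\mathrm{Grow}(\text{core})$ isolates $\tilde D$.

Assume this event. We show that $U^*$ contains a nearly optimal allocation.

**Splitting into clusters.** Put $S_0=\tilde D\cap U^*$. We split $\tilde D\setminus U^*$ into clusters $S_1,\dots,S_J$ by removing one at a time. Let $S$ be the part that remains, and let $j$ be its least element.

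- If $\Gamma(\{j\},S)\le\epsilon$, remove $\{j\}$.
- Otherwise $|\mathcal L_j\cap S|>\kappa/(4s)$, by the calculation above. Remove $S\cap U$, where $U\supseteq\{j\}\cup\mathcal L_j$ is a patch that isolates $S$.

In both cases $\Gamma(S_l,\bigcup_{l'>l}S_{l'})\le\epsilon|S_l|$. Also $\Gamma(S_0,\tilde D\setminus U^*)\le\epsilon\kappa$. Lemma 3.1 gives
$$f(\tilde D)\le\sum_{l=0}^Jf(S_l)+C\epsilon\kappa.\tag{A.9}$$

**Moving the clusters into the core.** For $l\ge1$, let $k_l$ be the least element of $\mathcal K$ with $k_l\ge|S_l|$. Either $|S_l|=k_l=1$, or $|S_l|>\kappa/(4s)$ and $k_l\le|S_l|+\kappa/(4s^2)$. In both cases $k_l\le(1+1/s)|S_l|$.

The cluster $S_l$ is disjoint from the core, and it is a singleton or lies in a patch. It was therefore a feasible choice each time a set $T_{k_l,r}$ was selected. Proposition 3.1 gives
$$f(T_{k_l,r})\ge f(S_l)-C\epsilon k_l\qquad\text{for every }r.$$

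Draw $T_l$ from the sets $T_{k_l,r}$ by choosing $r$ uniformly, independently over $l$. Put $Z_l=S_0\cup T_1\cup\dots\cup T_l$. Then $Z_l\subseteq U^*$ and $|Z_l|\le(1+1/s)\kappa\le2\kappa$. The sets $T_{k_l,r}$ are disjoint, so each unit belongs to $T_l$ with probability at most $k_l/(s\kappa)$. Hence
$$\mathbb E\big[|Z_{l-1}\cap T_l|+\Gamma(Z_{l-1},T_l)\big]\le4k_l/s.$$
Lemma 3.1, (A.8) and (A.9) now give $\mathbb Ef(Z_J)\ge f(\tilde D)-C\epsilon\kappa$.

Fix an outcome that attains this bound, and delete at most $\kappa/s$ units to meet the capacity. This costs at most $C\epsilon\kappa$. Proposition 3.1, applied to $U^*$ in Step 4, completes the proof of (4).

Part (i) follows from (4) and Theorem 3.2. For (ii), run Algorithm 1 with $U=\mathcal N$, $k=\kappa$ and $s=\lceil\log N/\log(2N/\kappa)\rceil$. The time is polynomial. Since $x\log(2/x)\le1$ on $(0,1]$, we have $\kappa/(s\Delta)\le1/(\omega\log N)$, and (3) applies. ∎

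### A.6 Proof of Theorem 3.4

Auxiliary symbols in this subsection are local to it. We use McDiarmid's inequality and three published facts.

* **(F1)** A polynomial-time map sends 3-CNF formulas with $m$ clauses to 3-CNF formulas with $m(\log m)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates a fixed positive fraction of the output clauses (Dinur, 2007).
* **(F2)** A sum of independent centered variables $\xi_i$ with total variance $\sigma^2$ is within Wasserstein distance $O(\sum\mathbb E|\xi_i|^3/\sigma^2)$ of $N(0,\sigma^2)$ (Goldstein, 2010).
* **(F3)** For $T\ge k$, a $T\times k$ matrix of independent uniform signs has operator norm $O(\sqrt T)$ with probability at least $1-2e^{-T}$ (Vershynin, 2018, Theorem 4.4.5).

**Step 1: the source problem.** A not-all-equal (NAE) clause holds when its three literals do not all agree. In the output of (F1), replace $l_1\vee l_2\vee l_3$ by $\mathrm{NAE}(l_1,l_2,w)$ and $\mathrm{NAE}(\neg w,l_3,w_0)$. Here $w$ is fresh, and $w_0$ is one global variable, which by symmetry may be taken to be false.

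Next apply the expander replacement of Papadimitriou and Yannakakis (1991). Each occurrence of a variable gets its own copy, and the copies are tied by equalities along a graph of bounded degree and edge expansion at least one. Encode $x=x'$ by $\mathrm{NAE}(x,\neg x',w)$ and $\mathrm{NAE}(x,\neg x',\neg w)$, with $w$ fresh. Setting all copies to their majority value never increases the number of violated clauses.

We obtain an NAE formula on $n_0=m(\log m)^{O(1)}$ variables, with three distinct variables in each clause and boundedly many occurrences of each variable. It is either satisfiable (the *yes* case), or every assignment violates at least $\delta n_0$ clauses (the *no* case). Color the clauses with $J$ colors so that clauses of one color share no variable. Here $\delta>0$ and the even integer $J\ge4$ are absolute constants.

Set $N=\lceil\exp(n_0^{1/(1+\eta)})\rceil$, so that $n_0\le(\log N)^{1+\eta}\le\kappa/\Delta_0$. Distinguishing the two cases in time $N^{O(1)}$ would contradict SH.

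Let $k_0$ be a large constant, fixed below, and let $k$ be the least multiple of three with $k\ge\max\{k_0,\Delta n_0/\kappa\}$. Put
$$\nu=\lfloor\kappa/(\omega\Delta)\rfloor\ge\kappa/(2\omega\Delta),\qquad n=\nu k\ge n_0.$$
Take $\lfloor n/n_0\rfloor$ disjoint copies of the formula, and add unused variables to reach $n$ variables. In the no case, at least $\delta n/2$ clauses are always violated.

For each color, extend its clauses to a partition of the variables into triples by adding dummy triples. Bundle these triples into $\nu$ *groups* of $k$ variables. There are $J\nu$ groups, and each variable lies in $J$ of them.

**Step 2: encoding clauses by sign matrices.** Put $\eta_0=\delta/(20J)$, $\tau=\lceil12/\eta_0^2\rceil$ and $T=\tau k$. For each $j\in\{0,\dots,k/3\}$, draw a $T\times k$ sign matrix whose rows consist of independent triples. In each row, the first $j$ triples are uniform on the six nonconstant patterns, and the others are uniform on all eight. Rows are independent.

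For a group $g$ with $j$ clauses, listed first, let $K_g$ be the $j$th matrix with the columns of negated literals multiplied by $-1$. Fix $x\in\{\pm1\}^n$, with restriction $x_g$ to $g$. Each triple adds to an entry of $K_gx_g$ a centered term bounded by 3. Its variance is $11/3$ for a satisfied clause, $1$ for a violated clause, and $3$ for a dummy triple.

If $x$ violates $v_g(x)$ clauses of $g$, the entry therefore has variance
$$\sigma_g(x)^2=\bar\sigma_g^2-\tfrac83v_g(x),$$
where $\bar\sigma_g^2\le11k/9$ does not depend on $x$. It follows that $\sqrt{2/\pi}\,(\bar\sigma_g-\sigma_g(x))\ge0.9\,v_g(x)/\sqrt k$.

By (F2), the mean of $\|K_gx_g\|_1/T$ is $\sqrt{2/\pi}\,\sigma_g(x)+O(1)$. Changing one of the $Tk/3$ triples changes this statistic by at most $6/T$. By McDiarmid's inequality, it deviates from its mean by more than $\eta_0\sqrt k$ with probability at most $2e^{-\eta_0^2T/6}\le2e^{-2k}$.

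Take a union bound over the $k/3+1$ matrices and the $2^k$ sign vectors. Also apply (F3) to the three submatrices formed by the first, second and third columns of the triples. For large $k_0$, with probability at least $0.99$, all $g$ and $x$ satisfy
$$\Big|\frac{\|K_gx_g\|_1}T-\sqrt{\tfrac2\pi}\,\sigma_g(x)\Big|\le2\eta_0\sqrt k,\qquad\|K_g\|_{op}\le C_0\sqrt T,\tag{A.10}$$
where $C_0$ is absolute. Assume this event.

Define $\Psi(x)=\sum_g\|K_gx_g\|_1/(Tk)$ and $\Psi_0=\sqrt{2/\pi}\sum_g\bar\sigma_g/k$. Since $\Psi$ is convex, its maximum $\Psi^*$ over $[-1,1]^n$ is attained at a sign vector. Hence
$$\text{yes: }\ \Psi^*\ge\Psi_0-0.1\,\frac{\delta\nu}{\sqrt k},\qquad\text{no: }\ \Psi^*\le\Psi_0-0.35\,\frac{\delta\nu}{\sqrt k}.\tag{A.11}$$

**Step 3: the game.** Put $\ell=\lfloor\omega^2\Delta/(2J^2T)\rfloor$ and $\Delta_1=JT\ell$. Since $k\le(k_0+4)\Delta/\Delta_0$, we have $\ell\ge1$ once $\Delta_0$ is large. Then $\omega^2\Delta/(4J)\le\Delta_1\le\omega^2\Delta/(2J)$.

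The *active* units form the following blocks:

* for each variable $v$ and sign $\sigma$, a block $V_v^\sigma$ of $2\tau\ell$ units;
* for each group $g$, row $j\le T$ and sign $\sigma'$, a *test* block $T_{gj}^{\sigma'}$ of $\ell$ units;
* for each group $g$, a clique $A_g$ of $(J-2)T\ell$ units.

Join $V_v^\sigma$ completely to $T_{gj}^{\sigma'}$ when $v\in g$ and $\sigma\sigma'=-(K_g)_{jv}$. Join $A_g$ completely to every test block of $g$. For now, put a loop at each unit of each $A_g$.

This graph is $\Delta_1$-regular. Let $P$ be its adjacency matrix divided by $\Delta_1$. The number of active units is $N_a=(J+4/J)\nu\Delta_1$, which is even and lies in $[\omega\kappa/8,\omega\kappa]$. Add $\kappa-N_a/2$ isolated *responsive* units. Then add isolated *idle* units to reach $N$ units, which is possible because $\kappa+N_a/2\le N$.

Put $q=2/J$, $p=1-q$ and $b_0=q/10$. Fix positive rationals $\theta_*\le\min\{1,\bar\theta\}$ and $\vartheta\le\theta_*\omega^2/(8J)$. Give every link weight $1/\Delta$, and set
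$$a_i=2-\vartheta(1+b_0),\qquad\theta_4=2\vartheta\Delta/\Delta_1\le\bar\theta,\qquad\theta_5=\theta_6=0.$$
Let $b_i=2\vartheta b_0$ for active units, $b_i=\theta_*$ for responsive units, and $b_i=0$ for idle units.

Deleting the loops gives a game that satisfies Assumptions 1 and 2. It changes each $W(D)$ by at most $N_a/\Delta_1\le N_a/k$. We analyze the game with loops and account for this error at the end.

For active units write $z_i=2d_i-1$. Their outcomes have means $\Lambda(2+\vartheta b_0z_i+\vartheta(Pz)_i)$. All arguments lie in $[1,3]$, where $0.04\le-\Lambda''\le0.1$ and $\Lambda'\ge0.04$. Since $z_i=\pm1$, we can write
$$\Lambda(2+\vartheta b_0z_i)=\lambda_0+\lambda_1z_i,\qquad\vartheta\Lambda'(2+\vartheta b_0z_i)=\lambda_2-\vartheta^2\gamma z_i,$$
with $0.04b_0\le\gamma\le0.1b_0$. Put $\lambda=2(\lambda_1+\lambda_2)\in(0,\vartheta]$. By Taylor's formula and $\mathbf 1'P=\mathbf 1'$, the welfare of the active units is
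$$N_a\lambda_0+\tfrac\lambda2\mathbf 1'z-\vartheta^2\mathcal E(z),\qquad\mathcal E(z)=\gamma z'Pz+\sum_ic_i(z)(Pz)_i^2,$$
where $0.02\le c_i(z)\le0.05$.

A responsive unit gains at least $0.04\theta_*\ge\lambda$ from treatment, and an idle unit gains nothing. Let $W_0$ be $N_a\lambda_0$ plus the welfare of the isolated units when exactly the responsive ones are treated. Adding $\lambda(\kappa-|D|)\ge0$ to welfare shows that every feasible $D$ satisfies
$$W(D)\le W_0-\vartheta^2\mathcal E(z).\tag{A.12}$$
Equality holds if $\mathbf 1'z=0$ and the treated isolated units are exactly the responsive ones.

**Step 4: an upper bound on welfare.** Write the mean of $z$ on $V_v^\sigma$ as $\xi_v+\sigma x_v$, and its mean on $T_{gj}^{\sigma'}$ as $\zeta_{gj}+\sigma'y_{gj}$. Then $|x_v|,|y_{gj}|\le1$. Let $\bar\xi_g$ and $\bar\zeta_g$ be the averages of $\xi_v$ and $\zeta_{gj}$ within $g$, and let $w_g$ be the mean of $z$ on $A_g$.

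The mean of $Pz$ on the test units of $g$ is $t_g=q\bar\xi_g+pw_g$. Its value on $A_g$ is $u_g=q\bar\zeta_g+pw_g$. Counting links gives
$$z'Pz=\Delta_1\sum_g\Big[2q\bar\zeta_gt_g+p^2w_g^2-\frac{2q^2}{Tk}\,y_g'K_gx_g\Big].$$
Jensen's inequality gives $\|Pz\|^2\ge\Delta_1\sum_g(qt_g^2+pu_g^2)$. Substituting $q\bar\zeta_g=u_g-pw_g$, we find
$$2q\bar\zeta_gt_g+p^2w_g^2=2u_gt_g-t_g^2+(pw_g-t_g)^2\ge-u_g^2-2t_g^2.$$
Since $2\gamma\le0.02q$ and $\gamma\le0.02p$, these estimates yield
$$\mathcal E(z)\ge-2\gamma q^2\Delta_1\Psi^*.\tag{A.13}$$

**Step 5: a matching allocation.** Take a sign vector $x$ with $\Psi(x)=\Psi^*$, and sign vectors $y_g$ with $y_g'K_gx_g=\|K_gx_g\|_1$. Set $z=\sigma x_v$ on $V_v^\sigma$ and $z=\sigma'y_{gj}$ on $T_{gj}^{\sigma'}$. Treat half of each $A_g$ and all responsive units. Then $\mathbf 1'z=0$ and $z'Pz=-2q^2\Delta_1\Psi^*$.

The vector $Pz$ vanishes on each $A_g$. Its absolute value is $q|(K_gx_g)_j|/k$ on $T_{gj}^{\sigma'}$, and $|\sum_{g\ni v}(K_g'y_g)_v|/(JT)$ on $V_v^\sigma$. By (A.10), $\|K_gx_g\|^2\le C_0^2Tk$ and $\|K_g'y_g\|^2\le C_0^2T^2$. With the Cauchy–Schwarz inequality, these bound the mean square of $Pz$ by $C_0^2/k$, both over test units and over variable units. Thus $\|Pz\|^2\le C_0^2N_a/k$.

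Combining this with (A.12) and (A.13), and deleting the loops, we obtain
$$\big|W(D^*)-W_0-2\vartheta^2\gamma q^2\Delta_1\Psi^*\big|\le(C_0^2+1)N_a/k.$$

**Step 6: conclusion.** By (A.11) and $\nu\Delta_1\ge N_a/(2J)$, the main terms in the yes and no cases differ by at least $c_1N_a/\sqrt k$, where $c_1>0$ does not depend on $k_0$. Choose $k_0$ large enough for Step 2 and so that $(C_0^2+1)/\sqrt{k_0}\le c_1/4$. Then choose $\Delta_0$ as in Step 3.

There are now two efficiently computable thresholds such that $W(D^*)$ is at least the higher one in the yes case and at most the lower one in the no case. They differ by at least
$$\frac{c_1N_a}{2\sqrt k}\ge3c\,\kappa\min\Big\{1,\sqrt{\frac{\kappa}{\Delta(\log N)^{1+\eta}}}\Big\}$$
for a suitable $c>0$.

Since $B=0$, the welfare of any allocation can be evaluated directly. Run the supposed algorithm, and answer yes if the welfare of its output exceeds the midpoint of the thresholds. The answer is correct with probability at least $0.99\cdot2/3>1/2$. The time is $N^{O(1)}=\exp(m^{1/(1+\eta)+o(1)})$, which contradicts SH. ∎

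## References

Ageev, A. and M. Sviridenko (2004). Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combin. Optim.* 8.

Arora, S., D. Karger and M. Karpinski (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58.

Banerjee, A., A. Chandrasekhar, E. Duflo and M. Jackson (2013). The diffusion of microfinance. *Science* 341.

Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*.

Basak, A. and S. Mukherjee (2017). Universality of the mean-field for the Potts model. *Probab. Theory Relat. Fields* 168.

Bhattacharya, S. and S. Sen (2024). Causal effect estimation under network interference with mean-field methods. arXiv:2407.19613.

Bian, A., J. Buhmann, A. Krause and S. Tschiatschek (2017). Guarantees for greedy maximization of non-submodular functions with applications. *ICML*.

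Bilu, Y. and N. Linial (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.

Brennecke, C. and P. von Soosten (2021). On the mean-field equations for ferromagnetic spin systems. arXiv:2103.06207.

Briët, J., O. Regev and R. Saket (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.* 13.

Brunner, J., E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch (MIT Hardness Group) (2026). ETH is dead, long live SH. arXiv:2611.02650.

Chen, Z. and E. Mossel (2024). Influence maximization in Ising models. arXiv:2309.05206.

Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54.

Fotakis, D., M. Lampis and V. Paschos (2016). Sub-exponential approximation schemes for CSPs: From dense to almost sparse. arXiv:1507.04391.

Galeotti, A., B. Golub and S. Goyal (2020). Targeting interventions in networks. *Econometrica* 88.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.

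Golowich, N. (2026). The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.

Jain, V., F. Koehler and A. Risteski (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. arXiv:1808.07226.

Kitagawa, T. and G. Wang (2026). Individualized treatment allocation in sequential network games. arXiv:2302.05747, first posted 2023; version of May 2026.

Lee, S., N. Deb and S. Mukherjee (2025). Fluctuations in random field Ising models. arXiv:2503.21152.

Lynn, C. and D. Lee (2016). Maximizing influence in an Ising network: A mean-field optimal solution. arXiv:1608.06850.

Mele, A. (2017). A structural model of dense network formation. *Econometrica* 85.

Nakajima, R. (2007). Measuring peer effects on youth smoking behaviour. *Rev. Econ. Stud.* 74.

Papadimitriou, C. and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43.

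Parise, F. and A. Ozdaglar (2023). Graphon games: A statistical framework for network games and interventions. *Econometrica* 91.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, G. (2024). Robust network targeting with multiple Nash equilibria. arXiv:2410.20860.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.
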